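\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Halve}{\textnormal{\textsc{Halve}}}

\title{A Short Proof for Online Prediction in Sub-linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng and Zhang (SODA 2023) proved that, with $n$ experts, $T$ days and an oblivious adversary, regret $\widetilde O(n^2T^{2/(2+\delta)})$ is achievable in $O(n^\delta\log^4(nT))$ bits of memory. We give a short, self-contained proof of a stronger statement: $O(\log^2T\log(nT))$ bits suffice for regret $5\sqrt{nT}+4$ in expectation and $O(\sqrt{nT}\log T)$ with high probability.

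The building block is a pool of randomly sampled experts that follows its newest member and is charged a penalty exponential in its size. A telescoping sum shows that such a pool halves the regret of any other algorithm, up to an additive term. The full algorithm is a chain of $\lceil\log_2T\rceil$ identical pools. It uses no other learning algorithm as a subroutine, not even multiplicative weights.
\end{abstract}

\section{Introduction}

In online prediction with expert advice, a learner picks one of $n$ experts on each of $T$ days, and then sees the experts' losses, which lie in $[0,1]$. Its \emph{regret} is its total loss minus that of the best single expert. Multiplicative weights update (MWU) has regret $O(\sqrt{T\log n})$, but it stores a number for every expert \cite{AHK12}.

Srinivas, Woodruff, Xu and Zhou \cite{SWXZ22} asked what can be done with less memory, and showed that space $S$ forces regret $\Omega(\sqrt{nT/S})$. For worst-case losses that are fixed in advance, the main theorem of Peng and Zhang gives the following upper bound.

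\begin{theorem}[{\cite[Theorems 1.1 and 4.1]{PZ23}}]\label{thm:pz}
For all $n,T$ and $\delta\in(0,1]$, some algorithm with $O(n^\delta\log^4(nT))$ bits of memory has regret $\widetilde O(n^2T^{2/(2+\delta)})$ against an oblivious adversary, with probability at least $1-1/\poly(T)$.
\end{theorem}

Peng and Rubinstein \cite{PR23} later reached regret $\widetilde O(\sqrt{nT})$ in polylogarithmic space. Both proofs run MWU over a changing pool of experts. Both need a structural argument to keep the pool small, and a hierarchy of time scales to bring the regret down. This raises the question:
\begin{center}
\emph{Does low regret in small space have a short proof from first principles?}
\end{center}

\subsection{Our results}

We give such a proof for the following statement.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Some algorithm with $O(\log^2T\log(nT))$ bits of memory has, against an oblivious adversary, regret at most $5\sqrt{nT}+4$ in expectation and $O(\sqrt{nT}\log T)$ with probability at least $1-1/\poly(T)$.
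\end{theorem}

One algorithm thus gives Theorem~\ref{thm:pz} for every $\delta$ at once. Up to logarithmic factors, these bounds are due to \cite{PR23}; our contribution is the algorithm and its proof. The only probability we need is the tail of a geometric and of a binomial random variable. The lower bound of \cite{PZ23} for adaptive adversaries is a separate result, which we do not revisit.

\subsection{Technical overview}

Suppose another algorithm suggests an expert each day, and its suggestions have regret $R$. We try to improve on them, and write $R'$ for the regret that results.

\paragraph{Maintaining the pool}
We keep a list of experts, oldest first, and follow the last one. About once every $\sqrt{T/n}$ days, we append a random expert. Each entry has a balance. Every day it earns the loss of its predecessor minus its own loss, where the predecessor of the first entry is the suggestion. The entry in position $j$ also pays a daily \emph{rent} of $2^{j-1}/T$. An entry is evicted when its balance becomes negative.

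\paragraph{Bounding memory}
No entry earns more than $1$ in a day, so only about $\log_2T$ positions are affordable.

\paragraph{Bounding regret}
Let $\Phi$ be the total rent paid, and ignore terms of order $\sqrt{nT}$. The earnings telescope to $R-R'$, and each entry covers its own rent up to a constant. Hence $R'\le R-\Phi$.

Next, a newcomer's rent is essentially the sum of the rents of all entries before it. The best expert is sampled regularly, and it stays unless it cannot afford this rent. This leads to $R'\le\Phi$.

Adding the two inequalities gives $R'\le R/2$, whatever the value of $\Phi$. It remains to repeat the construction $\lceil\log_2T\rceil$ times.

\subsection{Compared with Peng \& Zhang and Peng \& Rubinstein}

\paragraph{What is kept}
Several ideas come from \cite{PZ23}. The pool is fed by random sampling, an entry is judged only against older entries, and each level of the algorithm improves on the level below. Most importantly, the analysis asks when the best expert \emph{would} be evicted if it were sampled now, and cuts time into blocks accordingly. Lemmas~\ref{lem:unlucky} and~\ref{lem:cover} adapt that argument, and are proved here in full.

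\paragraph{What is removed}
The proof in \cite{PZ23} runs MWU in epochs, compares all pairs in the pool, and bounds the pool size by a loss-versus-length dichotomy and a potential function. It then repeats the analysis for a second algorithm, whose experts are merged with the previous level and whose losses are truncated, with a new time scale and threshold at each level. Aamand, Chen, Nguyen and Silwal \cite{ACNS23} simplify the eviction rule within this framework, and improve the regret to $\widetilde O(n^2T^{1/(1+\delta)})$. In \cite{PR23}, younger experts can help evict older ones. The resulting dependencies are handled by randomized merging of sub-pools, and the final bound also needs threads at many time scales and an interval-regret algorithm.

None of these components appears here. An entry carries one number, the size bound is immediate from the rent, and all levels are the same procedure with the same parameter. The new step is the exponential rent, which bounds the pool size and then cancels out of the regret.

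\subsection{Related work}

\paragraph{Limited feedback}
Xu and Zhao \cite{XZ21} nest $L$ levels of bandit algorithms to get regret about $n^{1/(2L)}T^{1-1/(2L)}$ in $O(Ln^{1/L})$ words. This simple scheme predates \cite{PZ23}. It meets the exponents of Theorem~\ref{thm:pz} for some values of $\delta$, such as $1/L$, but not for all: when $2/3<\delta<1$ it gives only $T^{3/4}$. Polylogarithmic space is now known to suffice with two observed losses per day \cite{BGWWZ26}, and with one \cite{BGWWZ26,BCC26,XWHGS26}. The $\widetilde O(\sqrt{nT})$ bounds in these works build on \cite{PR23}.

\paragraph{Related techniques}
Prices that grow exponentially with load are standard in online routing \cite{AAP93}. Holding a sampled item until its counter runs out is the sample-and-hold method for streams with signed updates \cite{GLH07,CCD12}. Chains of online learners, each closing a fraction of the remaining gap, appear in online submodular maximization \cite{SG08} and online boosting \cite{BHKL15}. Asi et al.\ \cite{AFKKST26} use nested bets on experts, each measured against the baseline beneath it, to limit the number of distinct experts followed. Their learner has no memory constraint.

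\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:block} analyzes one pool, and Section~\ref{sec:full} chains the pools. Section~\ref{sec:con} lists two open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$. For days $s$ and $t$, let $[s,t]=\{s,\dots,t\}$. The notation $\widetilde O$ hides factors polylogarithmic in $nT$. We assume $T\ge2$.

\paragraph{Online learning with expert advice}
An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^n$ in advance. (If it is randomized, we condition on its choice.) On day $t$ the algorithm plays an expert, and may then query entries of $\ell_t$ while it updates its memory. It may draw fresh random numbers at any time.

Throughout, $i^*$ is a fixed expert of least total loss. The regret of a sequence $a\in[n]^T$ is
\[
R(a)=\sum_{t=1}^T\bigl(\ell_t(a_t)-\ell_t(i^*)\bigr).
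\]

\paragraph{Two reductions}
If $n>T$, always playing expert $1$ has regret at most $T\le\sqrt{nT}$. So we assume $n\le T$, and set
\[
m=\bigl\lceil\sqrt{6nT}\,\bigr\rceil\ge\max\{n,4\}.
\]
We also round every loss down to a multiple of $1/T$ when it is read, keeping the same $i^*$. This changes each $R(a)$ by at most $1$. From now on, $\ell_t$ and $R$ refer to the rounded losses; we add the $1$ back at the end.

\section{The building block}\label{sec:block}

The procedure \Halve{} receives a suggestion $a_t\in[n]$ at the start of day $t$, and outputs an expert $b_t$ before seeing $\ell_t$.

\begin{theorem}\label{thm:halve}
\Halve{} uses $O(\log T\log(nT))$ bits of memory. For every fixed sequence $a\in[n]^T$, its output $b$ satisfies
\[
R(b)\le\frac{R(a)+Z}{2},
\]
where $Z\ge0$ is a random variable with $\E[Z]\le2m$ and $\Pr[Z>5\lambda m]\le2e^{-\lambda}$ for all $\lambda\ge1$.
\end{theorem}

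\subsection{Halving algorithm}

\paragraph{Algorithm description}
The \emph{pool} is a list of \emph{entries}, oldest first, and is initially empty. An entry consists of an expert and a balance. Different entries may hold the same expert.

\medskip
\begin{algorithm}[H]
\caption{\Halve}
\DontPrintSemicolon
\For{each day $t=1,\dots,T$}{
Draw $x_t$ uniformly from $[m]$. If $x_t\le n$, append an entry with expert $x_t$ and balance $0$.\;
Let $e_1,\dots,e_{h_t}$ be the experts in the pool, in order, and let $e_0=a_t$.\;
Output $b_t=e_{h_t}$.\;
Once $\ell_t$ is revealed, let $c_t(j)=\ell_t(e_j)+2^j/T$ for $0\le j\le h_t$.\;
For $j=1,\dots,h_t$, add $c_t(j-1)-c_t(j)$ to the balance of the entry in position $j$.\;
Evict all entries with negative balance, keeping the others in order.\;
}
\end{algorithm}
\medskip

We call $c_t(j)$ the \emph{cost} of the first $j$ entries. The balance in position $j$ changes by
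\[
c_t(j-1)-c_t(j)=\underbrace{\ell_t(e_{j-1})-\ell_t(e_j)}_{\text{earnings}}-\underbrace{2^{j-1}/T}_{\text{rent}}.
\]
The pool \emph{on day $t$} means the pool after that day's draw and before its evictions.

\subsection{Analysis of the halving algorithm}

\subsubsection{Memory bound}

\begin{lemma}[pool size]\label{lem:size}
The pool never has more than $\log_2T+2$ entries. No balance is ever below $-3$, even at the moment of eviction.
\end{lemma}

\begin{proof}
Daily earnings lie between $-1$ and $1$, so an entry whose first rent exceeds $1$ is evicted on its first day. Positions never increase, so every entry past its first day pays rent at most $1$. A new entry pays twice the rent of the entry before it, or $1/T$ if there is none. Hence all rents are at most $2$, which gives $h_t\le\log_2T+2$. A balance is nonnegative at the start of a day, and drops by at most $1+2$ during that day.
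\end{proof}

Each balance is a multiple of $1/T$ between $-3$ and $T$. An entry therefore takes $O(\log(nT))$ bits, and the memory bound of Theorem~\ref{thm:halve} follows.

\subsubsection{Regret bound}

Let $\rho_t=2^{h_t}/T$. The cost of the whole pool on day $t$ is
\[
C_t=c_t(h_t)=\ell_t(b_t)+\rho_t .
\]
For $s\le t$, the entries appended before day $s$ form a prefix of the pool on day $t$. Let $h_t^s\le h_t$ be the length of this prefix, and let $C_t^s=c_t(h_t^s)$ be its cost. Let $N_I$ be the number of entries appended during an interval $I$ of days, and let $N=N_{[1,T]}$.

\begin{lemma}[telescoping]\label{lem:tele}
For every interval $I$ that starts on day $s$,
\[
\sum_{t\in I}C_t\le\sum_{t\in I}C_t^s+3N_I .
\]
\end{lemma}

\begin{proof}
On a day $t\in I$, the entries appended during $I$ that are in the pool occupy positions $h_t^s+1,\dots,h_t$. The changes in their balances add up to $C_t^s-C_t$. So $\sum_{t\in I}(C_t^s-C_t)$ is the sum of $N_I$ balances, each taken at eviction or at the end of $I$, whichever comes first. Each is at least $-3$ by Lemma~\ref{lem:size}.
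\end{proof}

\paragraph{Eviction times}
The position and balance of an entry are never affected by younger entries. So the entries appended before day $s$ evolve exactly as they would if nothing more were appended. Since $a$ and the losses are fixed, it follows that $x_1,\dots,x_{s-1}$ determine $h_t^s$ and $C_t^s$ for \emph{all} $t\ge s$. This is where we need the adversary to be oblivious.

Let $\tau(s)$ be the first day $u\in[s,T]$ such that
\begin{equation}\label{eq:tau}
\sum_{t=s}^{u}\Bigl(C_t^s-\ell_t(i^*)-2^{h_t^s+1}/T\Bigr)<0,
\end{equation}
and let $\tau(s)=\infty$ if there is none. Then $\tau(s)$ too is determined by $x_1,\dots,x_{s-1}$. If it happens that $x_s=i^*$, the new entry sits in position $h_t^s+1$ on each day $t$ of its life. In that case the sum in \eqref{eq:tau} is its balance, and $\tau(s)$ is the day it is evicted.

\paragraph{Blocks}
We cut $[T]$ into consecutive blocks. Let $s$ be the first day not yet in a block.
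\begin{itemize}
\item Case 1. If $\tau(s)<\infty$, the next block is $[s,\tau(s)]$, whatever the value of $x_s$.
\item Case 2. If $\tau(s)=\infty$ and $x_s=i^*$, the next and last block is $[s,T]$.
\item Case 3. If $\tau(s)=\infty$ and $x_s\ne i^*$, the next block is $\{s\}$, and we call day $s$ \emph{unlucky}.
\end{itemize}
Let $U$ be the number of unlucky days.

\begin{lemma}[unlucky days]\label{lem:unlucky}
$\Pr[U\ge r]\le(1-1/m)^r$ for every integer $r\ge0$.
\end{lemma}

\begin{proof}
Call day $s$ a \emph{trial} if a block starts at $s$ and $\tau(s)=\infty$. The end of a block is determined by the draws up to and including its first day. Hence $x_1,\dots,x_{s-1}$ determine whether $s$ is a trial, as well as the outcomes of all earlier trials. Given these draws, a trial falls in Case 2 with probability $1/m$, and then no further trial occurs. The event $U\ge r$ requires that there be at least $r$ trials and that each of the first $r$ avoid Case 2.
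\end{proof}

\begin{lemma}[cover]\label{lem:cover}
For every outcome of the draws,
\[
\sum_{t=1}^TC_t\le\sum_{t=1}^T\bigl(\ell_t(i^*)+2\rho_t\bigr)+3N+U .
\]
\end{lemma}

\begin{proof}
It suffices to show that each block $I$ satisfies
\[
\sum_{t\in I}C_t\le\sum_{t\in I}\bigl(\ell_t(i^*)+2\rho_t\bigr)+3N_I,
\]
with an extra $1$ on the right in Case 3. Let $s$ be the first day of $I$.

In Case 1, inequality \eqref{eq:tau} at $u=\tau(s)$ and the bound $h_t^s\le h_t$ give $\sum_{t\in I}C_t^s\le\sum_{t\in I}(\ell_t(i^*)+2\rho_t)$. Now apply Lemma~\ref{lem:tele} to $I$.

In Case 2, an entry holding $i^*$ is appended on day $s$ and never evicted. Thus $C_s=\ell_s(i^*)+\rho_s$. On each day $t>s$, this entry is the last of those appended before day $s+1$, so $C_t^{s+1}\le\ell_t(i^*)+\rho_t$. If $s<T$, apply Lemma~\ref{lem:tele} to $[s+1,T]$.

In Case 3, we simply use $C_s\le1+\rho_s$.
\end{proof}

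\begin{proof}[Proof of Theorem~\ref{thm:halve}]
Let $\Phi=\sum_t\rho_t$, so that $\sum_tC_t=\sum_t\ell_t(b_t)+\Phi$. No entry is appended before day $1$, so $C_t^1=\ell_t(a_t)+1/T$. Lemma~\ref{lem:tele} with $I=[1,T]$ and Lemma~\ref{lem:cover} now read
\begin{align*}
R(b)&\le R(a)-\Phi+3N+1,\\
R(b)&\le\Phi+3N+U.
\end{align*}
Adding them gives $2R(b)\le R(a)+Z$, where $Z=6N+U+1$.

The variable $N$ is binomial with mean $nT/m\le m/6$. By Lemma~\ref{lem:unlucky}, $\E[U+1]=\sum_{r\ge0}\Pr[U\ge r]\le m$. So $\E[Z]\le2m$.

For the tail, $\E[e^N]=(1+(e-1)n/m)^T\le e^{m/3}$, so Markov's inequality gives $\Pr[N>m/3+\lambda]\le e^{-\lambda}$. Lemma~\ref{lem:unlucky} gives $\Pr[U>\lambda m]\le e^{-\lambda}$. Outside these two events, $Z\le2m+6\lambda+\lambda m+1\le5\lambda m$, because $\lambda\ge1$ and $m\ge4$.
\end{proof}

\section{Full algorithm and analysis}\label{sec:full}

\begin{theorem}[Main result]\label{thm:main}
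For all $n\ge1$ and $T\ge2$, there is an algorithm with $O(\log^2T\log(nT))$ bits of memory whose expected regret against an oblivious adversary is at most $5\sqrt{nT}+4$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$, its regret is at most
\[
2+5\bigl\lceil\sqrt{6nT}\,\bigr\rceil\ln(2T/\gamma).
\]
\end{theorem}

\subsection{Full algorithm}

Run $K=\lceil\log_2T\rceil$ copies of \Halve{} with independent draws. On day $t$, set $a_t^{(0)}=1$. For $k=1,\dots,K$, give $a_t^{(k-1)}$ to copy $k$ as its suggestion, and call its output $a_t^{(k)}$. Play $a_t^{(K)}$, and then let every copy update its pool.

\subsection{Analysis of the full algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The memory is $K$ times that of one copy.

The sequence $a^{(k-1)}$ depends only on the losses and on the draws of copies $1,\dots,k-1$. Conditioned on those draws it is fixed, so Theorem~\ref{thm:halve} gives
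\[
R(a^{(k)})\le\tfrac12\bigl(R(a^{(k-1)})+Z_k\bigr).
\]
The bounds on the mean and tail of $Z_k$ hold conditionally, and hence also unconditionally. We unroll this recursion from $R(a^{(0)})\le T\le2^K$ and add $1$ for rounding. The regret under the true losses is then at most
\[
2+\sum_{k=1}^K2^{k-K-1}Z_k .
\]
The weights sum to less than $1$, so the expectation is at most $2+2m\le5\sqrt{nT}+4$. Finally, let $\lambda=\ln(2T/\gamma)\ge1$. Except with probability $2Ke^{-\lambda}\le\gamma$, every $Z_k$ is at most $5\lambda m$, and then the regret is at most $2+5\lambda m$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pz} and~\ref{thm:informal}]
Take $\gamma=T^{-c}$ for any constant $c>0$. The regret bound becomes $O(\sqrt{nT}\log T)$, which proves Theorem~\ref{thm:informal}. For every $\delta\in(0,1]$ we have $\sqrt{nT}\le n^2T^{2/(2+\delta)}$ and $\log^2T\log(nT)=O(n^\delta\log^4(nT))$, which proves Theorem~\ref{thm:pz}.
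\end{proof}

\section{Conclusion}\label{sec:con}

A pool with exponential rents halves regret, and a chain of such pools gives the theorem of Peng and Zhang with the near-optimal rate of Peng and Rubinstein. The proof suggests two questions.
\begin{enumerate}
\item[(i)] The algorithm stores $O(\log^2T)$ entries. Is expected regret $O(\sqrt{nT})$ possible with $O(\log T)$ words of memory, or with a constant number of words?
\item[(ii)] The algorithm reads $O(\log^2T)$ losses each day. Can the balances be estimated from one or two losses per day, so as to shorten the proofs in \cite{BGWWZ26,XWHGS26}?
\end{enumerate}

\end{document}
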